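# The Least Training Loss of a Perceptron with Random Labels, over All Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training loss of a perceptron with random labels is known to be universal within classes of Gaussian mixtures. We ask how far it can move when the inputs are arbitrary. For the logistic, probit and exponential losses we compute its infimum over all datasets exactly, for every sample size $n$ and dimension $p$. When $n/p\to\alpha$, the answer is $(1-2/\alpha)_+$ times the loss of the zero classifier. The bound is approached by a mixture of two isotropic Gaussians. For large $\alpha$, this mixture lowers the logistic loss $4\ln2\approx2.77$ times as much as the Gaussian with the same covariance. For general convex losses with positive curvature at the origin, we show that the reduction of the loss is of order $1/\alpha$ on every full-rank dataset. This fails for the hinge loss.

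## I. Introduction

Two kinds of universality are known for a linear classifier trained on $n$ random labels in dimension $p$. The older one is due to Wendel and Cover [1,2]. The probability of fitting all the labels is the same for all inputs in general position, and it drops from one to zero at $\alpha=n/p=2$. This statement needs no model of the data, but it says nothing about the size of the loss above the threshold.

The second kind concerns the loss itself. Gerace, Krzakala, Loureiro, Stephan and Zdeborová [3] proved that the unregularized square loss tends to $\frac12(1-1/\alpha)_+$ on every Gaussian mixture. For other convex losses, they showed that a mixture behaves like a single Gaussian when its clouds share one covariance. Without that condition they found deviations, but only small ones, and they observed close agreement with the Gaussian curve on image data.

How much of the second kind survives in the generality of the first? For the square loss all of it does, since the expected loss is proportional to the trace of a projection. Classification losses offer no such identity. They reward large margins, so a well-chosen dataset might let the classifier collect partial credit on far more than $2p$ samples. The best general bound we know of for the logistic loss [4] leaves room for a total credit of order $p\ln(n/p)$.

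We show that partial credit never helps. On average, no dataset does better than one on which the classifier fits samples perfectly until it reaches Cover's capacity and outputs zero on the rest.

### Summary of main results

Write the loss as $\phi(y\,\theta^\top x)$.

a) For a class of losses containing the logistic, probit and exponential ones, the infimum over all datasets of the expected training loss is exactly
$$\frac{2\phi(0)}n\,\mathbb E\big(\mathrm{Bin}(n,\tfrac12)-p\big)_+ .$$
On any dataset, the loss falls appreciably below $\phi(0)(1-2/\alpha)$ only with exponentially small probability (Theorem 3).

b) A mixture of two centered isotropic Gaussians comes arbitrarily close to this bound. For the logistic loss and large $\alpha$, the single Gaussian lies at the opposite extreme of what full-rank data allow (Theorem 4).

c) For convex losses with positive curvature at the origin, universality holds on all full-rank data up to constants that depend only on the loss (Theorem 5). For the hinge loss there is no such constant (Section IV).

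### Further related work

*Gaussian universality —* The square-loss result of [3] was extended to teacher-generated labels in [5] and to heavy-tailed scale mixtures in [6]. Failures of universality have been analyzed for elliptical data [7], linear factor mixtures [8] and more general random designs [9]. These works study given families of distributions. We optimize over all datasets.

*Likelihood ratios —* For the logistic loss, the total reduction of the loss is the log-likelihood ratio statistic of the hypothesis $\theta=0$. The closest work to ours is by Chardon, Pathak and Zhivotovskiy [4]. They bound its mean by $p\ln(en/p)$ for every design. They show that this order is sharp when the true parameter may be nonzero, and they remove the logarithm for Gaussian designs and, near the origin, for rotationally invariant ones. At $\theta=0$ we remove it for every design and find the exact constant. The rule of two bits per weight, usually stated for error-free storage [10], therefore also holds for the cross-entropy.

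*Techniques —* Writing the logistic loss as an expected maximum, and then exchanging expectation and optimization, is familiar from perturbation bounds on partition functions [11]. Lemma 1 rests on the valuation property of the minimum of a convex function [12]. The proof of Lemma 2 starts from the decomposition of least absolute deviations into basic solutions, due to Koenker and Bassett [13]. Malykhin [14] proved bounds of the type in Lemma 2 for general independent noise, with unspecified constants. Inputs with geometrically spaced norms appear in [4], where they maximize a different quantity, the Shtarkov sum.

## II. Setting, notation, and known results

The inputs $X=(x_1,\dots,x_n)$ are arbitrary vectors in $\mathbb R^p$. The labels $y_\mu$ are independent and uniform on $\{-1,+1\}$. Random inputs independent of the labels are covered by conditioning.

Throughout, $\phi:\mathbb R\to[0,\infty)$ is continuous, grows at most exponentially, and has $\phi(0)>0$. The minimal training loss and the *gain* are
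$$\widehat{\mathcal R}^*_n=\inf_{\theta\in\mathbb R^p}\frac1n\sum_{\mu=1}^n\phi(y_\mu\theta^\top x_\mu),\qquad G=n\big(\phi(0)-\widehat{\mathcal R}^*_n\big).$$
A lower bound on $\widehat{\mathcal R}^*_n$ applies to the training loss of every estimator, whatever its regularization.

We write $N_m$ for a $\mathrm{Bin}(m,\frac12)$ variable and $\xi$ for a standard Gaussian, with distribution function $\Phi$. A standard logistic variable has distribution function $\sigma(t)=1/(1+e^{-t})$. Inputs are in *general position* if any $p$ or fewer of them are linearly independent.

**Theorem 1 (Separability [1,2]).** *For $m$ inputs in general position, the probability that some $\theta$ satisfies $y_\mu\theta^\top x_\mu>0$ for all $\mu\le m$ is $\mathbb P(N_{m-1}\le p-1)$.*

**Theorem 2 (Earlier bounds; [4], Proposition 2.2 and Lemma 2.2).** *For the logistic loss $\phi(z)=\ln(1+e^{-z})$ and inputs of rank $p$,*
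$$\frac p2\le\mathbb E\,G\le\ln\sum_{j=0}^p\binom nj\le p\ln\frac{en}p.$$

Our exact result concerns losses that lie above one of two reference losses,
$$\phi_1(z)=\log_2(1+e^{-z}),\qquad \phi_2(z)=(1-z)_+^2+(-1-z)_+^2 .$$
We call $\phi$ **admissible** if $\phi(z)\to0$ as $z\to+\infty$ and, for some $c>0$ and $q\in\{1,2\}$,
$$\phi(z)\ge\phi(0)\,\phi_q(cz)\quad\text{for all }z. \tag{1}$$
The logistic loss is admissible by definition. Appendix B.4 shows that the exponential loss $e^{-z}$ and the probit loss $-\ln\Phi(z)$ are admissible too.

Both reference losses are averages over a symmetric random margin $b$:
$$\phi_q(z)=\frac2{\nu_q}\,\mathbb E\,(b-z)_+^q,\qquad \nu_q=\mathbb E|b|^q. \tag{2}$$
For $q=1$, the margin is standard logistic and $\nu_1=2\ln2$, because $\int_z^\infty\sigma(-t)\,dt=\ln(1+e^{-z})$. For $q=2$, it is uniform on $\{-1,+1\}$ and $\nu_2=1$.

## III. The main theoretical results: from mixtures to arbitrary data

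This section states the results and the ideas behind them. Complete proofs are in the appendices.

### A. From random labels to random subsets

Once the margins are random, classifying random labels is equivalent to a regression on a random half of the sample.

**Lemma 1 (Exchange lemma).** *Fix $X$, $b\in\mathbb R^n$ and $q\ge1$, and put*
$$L(y,b)=\inf_\theta\sum_{\mu=1}^n\big(y_\mu(b_\mu-\theta^\top x_\mu)\big)_+^q,\qquad D(S,b)=\inf_\theta\sum_{\mu\in S}|b_\mu-\theta^\top x_\mu|^q .$$
*If $S$ is a uniformly random subset of $\{1,\dots,n\}$, then $L(y,b)$ and $D(S,b)$ have the same law.*

For $q=2$ the regression is least squares, whose mean depends only on the rank. For $q=1$ the mean depends on the geometry of the inputs, but with logistic noise its minimum can be found exactly.

**Lemma 2 (Least absolute deviations with logistic noise).** *Let $b_1,\dots,b_m$ be independent standard logistic variables. For all $x_1,\dots,x_m\in\mathbb R^p$,*
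$$\mathbb E\,\min_\theta\sum_{\mu=1}^m|b_\mu-\theta^\top x_\mu|\ \ge\ 2\ln2\,(m-p)_+ .$$

Equality holds when $p$ inputs form a basis and the others vanish. Thus, among subspaces of a given dimension, coordinate subspaces are closest to a logistic vector in mean $\ell_1$ distance.

*Proof sketch —* Condition on which $p$ samples are interpolated, on their values, and on the signs of the other residuals. Each remaining residual then has a conditional mean that is convex in its signed fitted value, and we bound it by its tangent at zero. For logistic noise, the sum of the linear terms is exactly the quantity that tilts the probability of the sign pattern. This forces its contribution to be nonnegative. See Appendix A. ∎

### B. The exact minimum over all datasets

**Theorem 3 (Least training loss).** *Let $\phi$ be admissible. For all $n,p\ge1$,*
$$\inf_X\ \mathbb E\,\widehat{\mathcal R}^*_n=\frac{2\phi(0)}n\,\mathbb E\,(N_n-p)_+ . \tag{3}$$
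*Moreover, there is an absolute constant $c_0>0$ such that, for every $X$ and every $\varepsilon>0$,*
$$\mathbb P\Big(\widehat{\mathcal R}^*_n\le\phi(0)\big(1-\tfrac{2p}n-\varepsilon\big)\Big)\le e^{-c_0\varepsilon^2n}. \tag{4}$$

The right side of (3) is at least $\phi(0)(1-2p/n)_+$ and exceeds it by at most $\phi(0)/(2\sqrt n)$. In particular, for the logistic loss,
$$\mathbb E\,G\le2p\ln2\qquad\text{for every }n\text{ and every design},$$
and no smaller constant is valid, for any $p$.

*Proof sketch —* By (2), the loss can only decrease on average if the classifier sees the random margins before it chooses $\theta$. Lemma 1 turns the resulting problem into a regression on $N_n$ samples, and Lemma 2 or the trace formula bounds its value. For the converse, give the inputs rapidly decreasing norms. The classifier can then fit the longest separable initial segment and leave all later scores near zero. By Theorem 1 the two bounds coincide. See Appendix B. ∎

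### C. Two Gaussian clouds against one

The extremal inputs above have $n$ different scales. In the proportional limit two scales suffice, so the bound is already sharp within the model of [3].

**Theorem 4 (Extremal mixtures).** *Let $n,p\to\infty$ with $n/p\to\alpha\in(0,\infty)$.*

*(i) Let $\phi$ be admissible and $\delta>0$. There are $\rho,\varepsilon\in(0,1)$, independent of $n$, such that i.i.d. inputs from $\rho\,\mathcal N(0,I)+(1-\rho)\,\mathcal N(0,\varepsilon^2I)$ satisfy*
$$\limsup_n\ \mathbb E\,\widehat{\mathcal R}^*_n\le\phi(0)(1-2/\alpha)_++\delta .$$

*(ii) For the logistic loss and i.i.d. $\mathcal N(0,I)$ inputs,*
$$\lim_{\alpha\to\infty}\limsup_n\ \mathbb E\,G/p=\tfrac12 .$$

The mixture in (i) has covariance proportional to $I$, and rescaling all inputs does not change $\widehat{\mathcal R}^*_n$. So (ii) is the prediction that Gaussian universality would make for it. As $\alpha\to\infty$, that prediction underestimates the gain by a factor approaching $4\ln2$. By Theorems 2 and 3, the expected gains of two datasets of rank $p$ never differ by a larger factor.

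*Proof sketch —* Put slightly fewer than $2p$ samples in the wide cloud. They can be separated with a positive margin, while the scores on the narrow cloud stay near zero. Part (ii) follows from a uniform quadratic approximation of the loss. See Appendix C. ∎

### D. Generic convex losses

Outside the admissible class, the order of the gain remains universal.

**Theorem 5 (Universality up to constants).** *Let $\phi$ be convex, and twice continuously differentiable near $0$ with $\phi'(0)<0<\phi''(0)$. There are constants $0<c_\phi\le C_\phi<\infty$ such that, for all $n$ and all inputs of rank $r$,*
$$c_\phi\,r\le\mathbb E\,G\le C_\phi\,r .$$

This covers, for example, the squared hinge loss. It requires no bound on the norms of the inputs, on their condition number, or on $\theta$.

*Proof sketch —* Introduce random margins again, now asymmetric. A leave-one-out argument shows that the expected gain on each sample is at most a constant times the probability that it lies exactly on its margin. At most $r$ samples do so. See Appendix D. ∎

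## IV. Examples and counterexamples

*The size of the improvement —* The table gives limiting bounds on the expected logistic loss of full-rank data, in nats. Here $H(t)=-t\ln t-(1-t)\ln(1-t)$.

| $\alpha$ | 2.5 | 3 | 4 | 10 |
|---|---|---|---|---|
| Lower bound from Theorem 2, $\ln2-H(1/\alpha)$ | 0.020 | 0.057 | 0.131 | 0.368 |
| Exact infimum, $(1-2/\alpha)\ln2$ | 0.139 | 0.231 | 0.347 | 0.555 |
| Upper bound from Theorem 2, $\ln2-1/(2\alpha)$ | 0.493 | 0.526 | 0.568 | 0.643 |

Near the capacity, the earlier lower bound is quadratic in $\alpha-2$, while the true infimum is linear.

*The hinge loss —* Let $\phi(z)=(1-z)_+$ and $n=kp$, and repeat each standard basis vector $k$ times. Let $Y_j$ be the sum of the labels in group $j$. Taking $\theta_j=\operatorname{sign}Y_j$ gives $G\ge\sum_j|Y_j|$. Since $\mathbb EY_j^2=k$ and $\mathbb EY_j^4\le3k^2$, Hölder's inequality yields
$$\mathbb E\,G\ge p\sqrt{k/3}.$$
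So the curvature condition in Theorem 5 cannot be dropped.

*Smoothness is not enough for the exact constant —* The losses $\beta^{-1}\ln(1+e^{\beta(1-z)})$ satisfy the hypotheses of Theorem 5 and converge uniformly to the hinge as $\beta\to\infty$. For large $\beta$ they violate (3) on the preceding example with $k=13$, since $\sqrt{13/3}>2$. Theorem 3 therefore needs some condition beyond smoothness and convexity.

*A remark on lazy training —* A network linearized around its initialization is a linear model in $p$ parameters plus a fixed offset, which can be counted as one more feature. On random binary labels it saves at most $2(p+1)$ bits of cross-entropy on average, whatever the architecture and the inputs.

## V. Conclusion

For the logistic, probit and exponential losses, the sharp lower bound over all data is $\phi(0)(1-2/\alpha)_+$. It has the form of the square-loss formula of [3], with the interpolation threshold $1$ replaced by Cover's threshold $2$. For the logistic loss, each weight saves between $1/(2\ln2)\approx0.72$ and $2$ bits on any full-rank dataset, and Gaussian mixtures approach both ends.

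We have not determined the best constant for the squared hinge loss, the largest possible loss at a fixed $\alpha$, or the analogue of Theorem 3 for more than two classes.

## Appendix A: From classification to regression

### 1. Proof of Lemma 1

Let $f:\mathbb R^p\to\mathbb R$ be convex and coercive, let $e(\theta)$ be affine, and put $g_\pm=(\pm e)_+^q$. We claim that, as unordered pairs,
$$\big\{\min(f+g_+),\ \min(f+g_-)\big\}=\big\{\min f,\ \min(f+|e|^q)\big\}. \tag{5}$$

Let $\theta_0$ minimize $f$. By symmetry we may assume $e(\theta_0)\le0$. Then $g_+(\theta_0)=0$, so $\min(f+g_+)=\min f$.

If $e(\theta)>0$, the segment from $\theta_0$ to $\theta$ contains a point $\theta'$ with $e(\theta')=0$, and $f(\theta')\le f(\theta)$ by convexity. Hence both $f+g_-$ and $f+|e|^q$ may be minimized over $\{e\le0\}$, where they coincide. This proves (5).

Now add $\lambda\|\theta\|^2$, with $\lambda>0$, to the objective defining $L$. For $\mu=1,\dots,n$ in turn, replace the $\mu$-th term by $\mathbf 1_{\mu\in S}\,|b_\mu-\theta^\top x_\mu|^q$. Conditionally on all the other terms, (5) shows that each replacement preserves the law of the minimum. So the regularized versions of $L$ and $D$ have the same law. They converge pointwise to $L$ and $D$ as $\lambda\downarrow0$. ∎

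### 2. Proof of Lemma 2

Assume $m>p$, and call the minimum $D$.

*Reduction to generic inputs.* The quantity $D$ is the $\ell_1$ distance from $b$ to the subspace $V=\{(\theta^\top x_\mu)_\mu:\theta\in\mathbb R^p\}$. Enlarging $V$ only decreases it, so we may assume $\dim V=p$. A nearest point has $\ell_1$ norm at most $2\|b\|_1$, so $D$ is continuous in $V$ on the Grassmannian. Since $D\le\|b\|_1$, its mean is continuous too. It therefore suffices to treat almost every choice of inputs.

Assume that the inputs are in general position. For a set $B$ of $p$ indices and signs $s=(s_\mu)_{\mu\notin B}$, there is then a unique $u\in\mathbb R^B$ with
$$\sum_{\mu\in B}u_\mu x_\mu+\sum_{\mu\notin B}s_\mu x_\mu=0 .$$
The vector $u$ is an invertible affine function of any one input outside $B$. So we may also assume that no coordinate of $u$ equals $\pm1$, for any pair $(B,s)$. Call $(B,s)$ *balanced* if $\|u\|_\infty<1$. This property does not involve $b$.

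*A partition of the sample space.* Let $\theta_B$ solve $\theta^\top x_\mu=b_\mu$ for $\mu\in B$, and define
$$A_{B,s}=\big\{s_\mu(b_\mu-\theta_B^\top x_\mu)>0\ \text{ for all }\mu\notin B\big\}.$$
On $A_{B,s}$, the derivative of the objective at $\theta_B$ in the direction $v$ is
$$\sum_{\mu\in B}|v^\top x_\mu|-\sum_{\mu\notin B}s_\mu v^\top x_\mu=\sum_{\mu\in B}\big(|v^\top x_\mu|+u_\mu v^\top x_\mu\big).$$
If $(B,s)$ is balanced, this is positive for all $v\ne0$, so $\theta_B$ is the unique minimizer. The residuals of this minimizer determine $(B,s)$, so the balanced events are disjoint. If $(B,s)$ is not balanced, the derivative is negative in some direction.

The set of minimizers is compact and convex. At an extreme point, the inputs with zero residual must span $\mathbb R^p$. Otherwise the objective would be affine, hence constant, on a short segment through that point. So some $\theta_B$ is a minimizer. Almost surely no residual outside $B$ vanishes there, and the corresponding pair $(B,s)$ must then be balanced. The balanced events therefore partition the sample space up to a null set.

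*The mean on each part.* Fix a balanced pair and condition on $b_B=(b_\mu)_{\mu\in B}$. For $\mu\notin B$, put $t_\mu=s_\mu\theta_B^\top x_\mu$, which is a linear function of $b_B$. The variables $s_\mu b_\mu$ with $\mu\notin B$ are independent and standard logistic. Hence
$$\mathbb P(A_{B,s}\mid b_B)=W:=\prod_{\mu\notin B}\sigma(-t_\mu),\qquad \mathbb E[D\,\mathbf 1_{A_{B,s}}\mid b_B]=W\sum_{\mu\notin B}R(t_\mu),$$
where
$$R(t)=\mathbb E[b_1-t\mid b_1>t]=(1+e^t)\ln(1+e^{-t}).$$
Differentiating gives
$$R'(t)=e^t\ln(1+e^{-t})-1,\qquad R''(t)=e^t\Big[\ln(1+e^{-t})-\frac{e^{-t}}{1+e^{-t}}\Big]\ge0 .$$
So $R$ lies above its tangent at zero: $R(t)\ge2\ln2-(1-\ln2)\,t$. With $T=\sum_{\mu\notin B}t_\mu$, we obtain
$$\mathbb E[D\,\mathbf 1_{A_{B,s}}]\ge2\ln2\,(m-p)\,\mathbb P(A_{B,s})-(1-\ln2)\,\mathbb E[WT]. \tag{6}$$

*The sign of the linear term.* Since $\sigma(-t)=e^{-t/2}/(2\cosh(t/2))$, we have
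$$W=\frac{e^{-T/2}}{\prod_{\mu\notin B}2\cosh(t_\mu/2)} .$$
The map $b_B\mapsto-b_B$ preserves the law of $b_B$ and changes the sign of every $t_\mu$. Averaging over it gives
$$\mathbb E[WT]=-\,\mathbb E\,\frac{T\sinh(T/2)}{\prod_{\mu\notin B}2\cosh(t_\mu/2)}\le0 .$$
Summing (6) over the balanced pairs proves the lemma. ∎

## Appendix B: The exact minimum

### 1. The lower bound in (3)

Let $q$ be as in (1), and let the $b_\mu$ be independent copies of the margin in (2). The constant $c$ in (1) can be absorbed into $\theta$. For fixed $y$, the variable $y_\mu b_\mu$ has the law of $b_\mu$. Since $\inf\mathbb E\ge\mathbb E\inf$, we get, for every $y$,
$$\frac{n\widehat{\mathcal R}^*_n}{\phi(0)}\ge\frac2{\nu_q}\,\mathbb E_b\,L(y,b). \tag{7}$$

For every fixed set $S$,
$$\mathbb E_b\,D(S,b)\ge\nu_q\,(|S|-p)_+ . \tag{8}$$
For $q=1$ this is Lemma 2. For $q=2$ we have $D(S,b)=b_S^\top Q\,b_S$, where $Q$ is an orthogonal projection of rank at least $|S|-p$, and so $\mathbb E_bD=\operatorname{tr}Q$.

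Averaging (7) over $y$, and applying Lemma 1 and then (8), gives $n\,\mathbb E\widehat{\mathcal R}^*_n\ge2\phi(0)\,\mathbb E(N_n-p)_+$.

### 2. The upper bound in (3)

Fix $z_1,\dots,z_n$ in general position and put $x_\mu=\varepsilon^\mu z_\mu$. Let $\tau\le n$ be the largest integer such that the first $\tau$ labelled points are strictly separable, and let $v$ separate them. Both can be chosen independently of $\varepsilon$.

Take $\theta=\varepsilon^{-\tau-1/2}v$. As $\varepsilon\downarrow0$, the score $y_\mu\theta^\top x_\mu$ tends to $+\infty$ for $\mu\le\tau$ and to $0$ for $\mu>\tau$. There are finitely many labellings, so
$$\limsup_{\varepsilon\downarrow0}\ n\,\mathbb E\widehat{\mathcal R}^*_n\le\phi(0)\,\mathbb E(n-\tau).$$
By Theorem 1,
$$\mathbb E(n-\tau)=\sum_{m=1}^n\mathbb P(\tau<m)=\sum_{m=1}^n\mathbb P(N_{m-1}\ge p).$$
Finally,
$$\mathbb E(N_m-p)_+-\mathbb E(N_{m-1}-p)_+=\tfrac12\,\mathbb P(N_{m-1}\ge p).$$
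The sum therefore telescopes to $2\,\mathbb E(N_n-p)_+$, which proves (3).

### 3. The deviation bound (4)

Put $Z=2D(S,b)/\nu_q$. There are absolute constants $C,\beta_0>0$ such that, for each fixed $S$,
$$\mathbb E_b\,e^{-\beta(Z-\mathbb E_bZ)}\le e^{Cn\beta^2}\qquad(0\le\beta\le\beta_0). \tag{9}$$
For $q=2$ this is the exponential-moment form of the Hanson–Wright inequality [15], since $\|Q\|_{\rm op}\le1$ and $\operatorname{tr}Q^2\le n$.

For $q=1$, reveal the $b_\mu$ one at a time. The function $Z$ is $2$-Lipschitz in each coordinate. By symmetrization, each martingale difference has conditional exponential moment at most $\mathbb E\cosh(2\beta(b-b'))$, where $b,b'$ are independent logistic variables. This is at most $e^{C\beta^2}$ for $\beta\le1/4$.

Now apply (7) with Jensen's inequality, then Lemma 1, then (8) and (9):
$$\mathbb E\,e^{-\beta n\widehat{\mathcal R}^*_n/\phi(0)}\le\mathbb E\,e^{-\beta Z}\le e^{Cn\beta^2}\,\mathbb E\,e^{-2\beta(N_n-p)}\le e^{-\beta(n-2p)+(C+1/2)n\beta^2}.$$
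For $\varepsilon\le1$, Markov's inequality gives (4) when $\beta$ is a small absolute multiple of $\varepsilon$. For $\varepsilon>1$ the event is empty. This completes the proof of Theorem 3. ∎

### 4. The exponential and probit losses are admissible

*Exponential loss.* We show that $e^{-z}\ge\phi_2(z/2)$. For $z\ge-2$, square the inequality $e^{-z/2}\ge(1-z/2)_+$. For $z=-2t$ with $t\ge1$,
$$e^{2t}\ge1+2t+2t^2\ge2+2t^2=\phi_2(-t).$$

*Probit loss.* Let $\phi=-\ln\Phi$. Then $\phi'(z)=-\Lambda(-z)$, where $\Lambda(t)=\Phi'(t)/\Phi(-t)$ is the Gaussian hazard rate. This function is convex on $\mathbb R$ [16]. It satisfies $\Lambda(t)\ge t$, $\Lambda(0)=\gamma:=\sqrt{2/\pi}$ and $\Lambda'(0)=2/\pi$. Put
$$c=\frac\gamma{2\ln2},\qquad k=2c^2\ln2=\frac1{\pi\ln2}<\frac12,\qquad g(z)=\ln2\cdot\phi_2(cz).$$
The difference $d=\phi-g$ has $d(0)=d'(0)=0$. We check that $d\ge0$ on three intervals.

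- For $z\ge1/c$, we have $g=0$, so $d>0$.
- On $[0,1/c]$, the function $g'$ is affine and $\phi'$ is concave, so $d'$ is concave. Since $d'(0)=0$, it can change sign only from positive to negative. Hence $d\ge\min\{d(0),d(1/c)\}=0$.
- For $z=-t\le0$, we have $-g'(-t)=\max\{\gamma+kt,\,2kt\}$. This is at most $\Lambda(t)$, because $\Lambda(t)\ge\gamma+2t/\pi$ and $\Lambda(t)\ge t$. So $d'\le0$ on $(-\infty,0]$, and $d\ge0$ there.

Thus (1) holds with $q=2$ for both losses. ∎

## Appendix C: Gaussian inputs

Write $z_\mu=y_\mu x_\mu$. In both parts of Theorem 4, these vectors have the same law as the inputs.

### 1. Proof of Theorem 4(i)

Fix $0<\rho<\min\{1,2/\alpha\}$. Let the first cloud contain $m$ samples, numbered $1,\dots,m$, so that $m/p\to\rho\alpha<2$ in probability.

We use Gordon's theorem [17]. For a set $U$ of unit vectors in $\mathbb R^m$ with Gaussian width $w(U)$, it gives, with probability tending to one,
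$$\inf_{u\in U}\Big\|\sum_{\mu\le m}u_\mu z_\mu\Big\|\ge\sqrt p-w(U)-o(\sqrt p).$$
The nonnegative unit vectors have width at most $\sqrt{m/2}$, and every probability vector has norm at least $m^{-1/2}$. By the minimax theorem,
$$\max_{\|v\|\le1}\min_{\mu\le m}v^\top z_\mu=\min_{u\ge0,\ \sum u_\mu=1}\Big\|\sum_{\mu\le m}u_\mu z_\mu\Big\|\ge\frac1{\sqrt{\rho\alpha}}-\frac1{\sqrt2}-o(1).$$
So, with probability tending to one, a unit vector $v$ depending only on the first cloud has margin at least $\kappa$ on it, for a constant $\kappa=\kappa(\rho\alpha)>0$.

Take $\theta=Mv$ on this event and $\theta=0$ otherwise. On the event, the scores in the second cloud are conditionally $\mathcal N(0,M^2\varepsilon^2)$. Therefore
$$\limsup_n\ \mathbb E\widehat{\mathcal R}^*_n\le\rho\sup_{z\ge M\kappa}\phi(z)+(1-\rho)\,\mathbb E\,\phi(M\varepsilon\xi).$$
Choose $\rho$ close to $\min\{1,2/\alpha\}$, then $M$ large, then $\varepsilon$ small. ∎

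### 2. Proof of Theorem 4(ii)

The lower bound is in Theorem 2. For the upper bound, put $g(t)=\ln\cosh(t/2)$. Then $G/n=\sup_\theta J(\theta)$, where
$$J(\theta)=\frac1n\sum_\mu\Big[\tfrac12\theta^\top z_\mu-g(\theta^\top z_\mu)\Big]$$
is concave and $J(0)=0$.

Fix $M>0$ and put $\psi(t)=\min\{t^2,M^2\}$, a bounded $2M$-Lipschitz function. Symmetrization and contraction [18] bound the expectation of
$$\sup_{\|v\|=1}\Big[\mathbb E\psi(\xi)-\frac1n\sum_\mu\psi(v^\top z_\mu)\Big]$$
by $4M\sqrt{p/n}$. By bounded differences, this supremum is at most $5M/\sqrt\alpha$ with probability tending to one. Also $\|n^{-1}\sum_\mu z_\mu\|\to\alpha^{-1/2}$ in probability.

Let $s_0=8/\sqrt\alpha$. Since $g(t)/t^2$ decreases on $t>0$, we have $g(st)\ge s^2\psi(t)\,g(Ms_0)/(Ms_0)^2$ for $0\le s\le s_0$. Hence, uniformly over $\|\theta\|=s\le s_0$,
$$J(\theta)\le(1+o(1))\frac s{2\sqrt\alpha}-\frac{\kappa s^2}8,\qquad \kappa=\frac{8g(Ms_0)}{(Ms_0)^2}\Big(\mathbb E\psi(\xi)-\frac{5M}{\sqrt\alpha}\Big).$$

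If $\kappa>1/2$, the right side is negative at $s=s_0$, so by concavity $J<0$ outside that ball. Maximizing over $s$ gives $G/n\le(1+o(1))/(2\kappa\alpha)$ with probability tending to one. Since $G/n\le\ln2$, it follows that $\limsup_n\mathbb EG/p\le1/(2\kappa)$. Finally, $\kappa\to1$ when $\alpha\to\infty$ and then $M\to\infty$. ∎

## Appendix D: Generic convex losses

We prove Theorem 5. Write $\phi(z)=\phi(0)-\gamma z+\Delta(z)$, with $\gamma=-\phi'(0)>0$. Convexity, curvature at zero and the growth assumption give constants $\eta,C_1>0$ such that
$$\eta\min\{z^2,|z|\}\le\Delta(z)\le C_1z^2e^{C_1|z|}.$$

### 1. The lower bound on the gain

Let $P$ be the orthogonal projection onto $\{(\theta^\top x_\mu)_\mu:\theta\in\mathbb R^p\}$. Choose the vector of predictions $tPy$, with $0<t\le1$.

The variable $(Py)_\mu$ is a Rademacher sum of variance $P_{\mu\mu}\le1$. Its fourth moment is at most $3P_{\mu\mu}^2$, and it is sub-Gaussian with variance proxy $1$. By Cauchy–Schwarz, $\mathbb E\,\Delta(t\,y_\mu(Py)_\mu)\le C_2t^2P_{\mu\mu}$, where $C_2$ depends only on $\phi$.

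Since $\mathbb E\,y^\top Py=\operatorname{tr}P=r$, we get $\mathbb EG\ge(\gamma t-C_2t^2)\,r$. It remains to take $t$ small.

### 2. Reduction of the upper bound to one loss

Put $\varepsilon=\eta/\gamma$, and let $h$ be the convex $C^1$ function with
$$h(z)=e^{-z}\ \ (z\ge0),\qquad h(z)=1-z+\tfrac\varepsilon2z^2\ \ (-1\le z\le0),\qquad h'(z)=-(1+\varepsilon)\ \ (z\le-1).$$
We claim that, for small enough $c\in(0,1]$ and $K=\gamma/c$,
$$\phi(z)-\phi(0)\ge K\,(h(cz)-1)\quad\text{for all }z. \tag{10}$$
Let $z_0=2\phi(0)/\gamma$.

- For $z\le0$, the right side is at most $-\gamma z+\varepsilon\gamma\min\{cz^2,|z|\}\le-\gamma z+\Delta(z)$.
- For $0\le z\le z_0$, it is at most $-\gamma z+\gamma cz^2/2$. This is at most $-\gamma z+\Delta(z)$ once $\gamma c/2\le\eta/\max\{1,z_0\}$.
- For $z\ge z_0$ and $cz_0\le1$, it is at most $-K(1-e^{-cz_0})\le-\gamma z_0/2=-\phi(0)$. The left side is at least $-\phi(0)$.

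By (10), the gain for $\phi$ is at most $K$ times the gain for $h$.

### 3. A leave-one-out bound for $h$

We have $h(z)=(1+\varepsilon)\,\mathbb E(b-z)_+$, where $b$ has density $h''/(1+\varepsilon)$. Take independent copies $b_\mu$ of $b$. For $\lambda>0$, let $\hat\theta$ minimize
$$\lambda\|\theta\|^2+\sum_\mu(b_\mu-y_\mu\theta^\top x_\mu)_+ , \tag{11}$$
and put $\zeta_\mu=y_\mu\hat\theta^\top x_\mu$.

Almost surely, $\zeta_\mu=b_\mu$ for at most $r$ indices. Indeed, any $r+1$ of the scores lie in a proper subspace determined by $X$ and $y$, whereas the margins have a density.

Fix $\mu$ and condition on the labels and margins of all other samples. Let $f$ be the objective (11) without its $\mu$-th term. For $u\in[-1,1]$, let $\theta(u)$ minimize $f(\theta)-u\,\theta^\top x_\mu$. Since $f$ is strongly convex, $w(u)=\theta(u)^\top x_\mu$ is continuous and nondecreasing. For $y=\pm1$, put
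$$a_y=y\,w(0),\qquad A_y=y\,w(y),$$
so that $a_y\le A_y$.

Suppose $y_\mu=y$. The optimality condition for (11) is met by $\theta(0)$ if $b_\mu<a_y$, and by $\theta(y)$ if $b_\mu>A_y$. Otherwise it is met by $\theta(yu)$, for any $u\in[0,1]$ with $y\,w(yu)=b_\mu$. So $\zeta_\mu$ is the point of $[a_y,A_y]$ nearest to $b_\mu$. Averaging over $b_\mu$ gives
$$(1+\varepsilon)\,\mathbb E(b_\mu-\zeta_\mu)_+=h(A_y),\qquad(1+\varepsilon)\,\mathbb P(\zeta_\mu=b_\mu)=h'(A_y)-h'(a_y).$$

Put $C=(1+\varepsilon)/\varepsilon$ and
$$I_y=h(A_y)+C\,\big(h'(A_y)-h'(a_y)\big)\ge0 .$$
We claim that $I_{+1}+I_{-1}\ge2$. By the choice of $C$, the function $h+Ch'$ is nondecreasing on $[-1,\infty)$.

If $|w(0)|\le1$, this monotonicity gives $I_y\ge h(a_y)$ for both labels, and $h(w(0))+h(-w(0))\ge2$ by convexity.

Otherwise $a_y<-1$ for one label $y$. If $A_y\le-1$, then $I_y\ge h(-1)\ge2$. If $A_y>-1$, then
$$I_y\ge h(A_y)+C\,\big(h'(A_y)-h'(-1)\big)\ge h(-1)\ge2 .$$
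This proves the claim.

Average over $y_\mu$ and over the other samples, then sum over $\mu$. Since at most $r$ samples lie on their margins,
$$(1+\varepsilon)\,\mathbb E\sum_\mu(b_\mu-\zeta_\mu)_+\ \ge\ n-C(1+\varepsilon)\,r .$$
The same bound holds with the sum replaced by the minimum of (11), which is larger. Let $\lambda\downarrow0$ by dominated convergence, and use $\inf\mathbb E\ge\mathbb E\inf$ as in (7). The expected gain for $h$ is then at most $C(1+\varepsilon)\,r$. The upper bound in Theorem 5 follows with $C_\phi=K(1+\varepsilon)^2/\varepsilon$. ∎
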